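# The optimal dependence on the margin in generalization bounds for deep convolutional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convolutional networks with $W$ parameters at distance at most $\beta$ from their initialization, Long and Sedghi proved generalization bounds that scale with $W(\beta+\log\lambda)$, where $1/\lambda$ is the margin. These hold for every 1-Lipschitz activation and every number of pixels. We determine how far $\log\lambda$ can be improved. In an explicit range of parameters their bound is optimal for the ReLU, whereas for tanh the exact order is $W(\beta+\log\log\lambda)$. For networks that average over pixels we treat all activations: the number of examples needed per parameter is governed by the logarithm of the degree needed to approximate the activation by a polynomial. It follows that $\log\lambda$ can be replaced by $o(\log\lambda)$ if and only if the activation is infinitely differentiable, and that no nonlinear activation allows $o(\log\log\lambda)$.

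## 1 Introduction

A convolutional network applies the same weights at every pixel, so one hopes for generalization bounds that do not involve the size of the image. Bounds on the VC dimension depend on the number of units, and so on the image size. Long and Sedghi (2020) avoided this by covering the parameter space. Their bounds require about $W(\beta+\log\lambda)$ examples. In effect, each parameter is charged for all of the $\beta+\log\lambda$ digits that can move the output by the margin $1/\lambda$.

This paper asks how many of those digits a network can really use. The covering argument treats the ReLU and tanh alike, since it only uses that the activation is 1-Lipschitz. We show that the answers for these two activations differ exponentially. A ReLU network can use order $\log\lambda$ digits of each parameter. For tanh, the margin contributes order $\log\log\lambda$, and we prove both the improved bound and a matching lower bound.

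Both facts are instances of one law, which we prove for networks that take bounded pixels and average their last feature map. If polynomials of degree $D$ are needed to approximate the activation to accuracy $\lambda^{-\Theta(1)}$, then each parameter is worth order $\log D$ examples, up to an additive $\log\log\lambda$ and terms that do not depend on $\lambda$. The precise statement is Theorem 3.1. It assumes no monotonicity, homogeneity or algebraic form of the activation.

The upper bounds show that, on small balls of parameters, the output is very close to a polynomial of logarithmic degree in the parameters, whatever the depth. We then count sign patterns. The lower bounds use weight sharing. One image can evaluate many translates and dilates of the activation at a single chosen parameter, and the last layer combines the results. Unless the activation is close to a polynomial of low degree, these combinations read many bits of that parameter.

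**Related previous work.** Parameter-counting bounds logarithmic in $\lambda$ are classical for fully connected networks (Anthony and Bartlett, 1999, Chapter 14). Other upper bounds that exploit weight sharing were given by Ledent et al. (2019) and Graf et al. (2022). The lower bounds of Bartlett et al. (2017), Golowich et al. (2018) and Behboodi and Cesa (2024) concern products of norms, and do not produce more shattered points than there are parameters. Superlinear lower bounds on the VC dimension are due to Koiran and Sontag (1997) and Bartlett et al. (1998, 2019), and do not track the margin. Vardi et al. (2022) showed that smoothness of the activation matters for a different question, namely whether spectral norms give width-independent bounds. Daniely and Granot (2019) also exploit polynomial expansions of the activation. We know of no earlier bound that is doubly logarithmic in $\lambda$ uniformly in the image size, and of no earlier characterization over all activations.

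Several ingredients are borrowed. Storing labels in the digits of weights is the method of Bartlett et al. (1998). Sabato and Tishby (2012) showed that aggregating many instances can multiply the VC dimension by the logarithm of their number. Translates and dilates of a nonpolynomial activation were used for approximation by Leshno et al. (1993). The use of sign-pattern counts follows Goldberg and Jerrum (1995), and replacing a smooth map by local Taylor polynomials before counting goes back at least to Yomdin (1987).

**Notation.** We write $\operatorname{op}(K^{(i)})$ for the matrix of the convolution with kernel $K^{(i)}$. The Euclidean and operator norms are both $\|\cdot\|$. The letter $C$ denotes sufficiently large absolute constants, not always the same. We write $\psi^j$ for the $j$th iterate of $\psi$, and $\Delta_y h(t)=h(t+y)-h(t)$. For a class $G$ of functions, $\mathcal N(G,\alpha)$ is the supremum, over finitely supported probability measures $\mu$, of the size of a smallest $\alpha$-cover of $G$ in $L_1(\mu)$.

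## 2 Bounds for the basic setting

### 2.1 The setting and the bounds

We use the basic setting of Long and Sedghi. Inputs and feature maps lie in $\mathbb R^{d\times d\times c}$. There are $L$ convolutional layers with $k\times k$ kernels, where $k\le d$, so $W=Lk^2c^2$. A kernel $K^{(i)}$ maps $x$ to $p\mapsto\sum_{t\in I^2}K^{(i)}_t x(p+t)$, with zero-padding, where $I$ consists of $k$ consecutive integers including $0$. The activation $\phi$ is 1-Lipschitz with $\phi(0)=0$, and
$$x^{(0)}=x,\qquad x^{(i)}=\phi\big(\operatorname{op}(K^{(i)})x^{(i-1)}\big),\qquad f_K(x)=\langle w,x^{(L)}\rangle .$$
The vector $w$ is fixed, $\|w\|=1$, and inputs satisfy $\|x\|\le1$. The initial kernels satisfy $\|\operatorname{op}(K_0^{(i)})\|=1$. With $\|K\|_\sigma=\sum_i\|\operatorname{op}(K^{(i)})\|$, put
$$\mathcal K_\beta=\{K:\|K-K_0\|_\sigma\le\beta\},\qquad F_\beta=\{f_K:K\in\mathcal K_\beta\}.$$
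Throughout, $\beta>0$, $\lambda\ge1$, $L,k\ge2$ and $c\ge5$. In particular $W\ge100L$.

A loss $\ell$ with values in $[0,1]$ is *monotone* if each $\ell(\cdot,y)$ is $\lambda$-Lipschitz and either nondecreasing or nonincreasing. The main example is the margin loss $\min\{1,\max\{0,1-\lambda y\hat y\}\}$, with $y=\pm1$. Write $\ell_f(x,y)=\ell(f(x),y)$ and $\ell_{F_\beta}=\{\ell_f:f\in F_\beta\}$.

We say that *the generalization bounds hold with $Q$* if the following is true for all $d,K_0,w$, every monotone loss, every distribution $P$, and all $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over a sample $S$ of size $n$, every $f\in F_\beta$ satisfies
$$\mathbb E_P[\ell_f]\le(1+\eta)\mathbb E_S[\ell_f]+C_\eta\frac{W(Q+\log n)+\log(1/\delta)}{n},\qquad
\mathbb E_P[\ell_f]\le\mathbb E_S[\ell_f]+C\sqrt{\frac{WQ+\log(1/\delta)}{n}},$$
where $C_\eta$ depends only on $\eta$. Theorem 2.1 of Long and Sedghi gives $Q=\beta+\log\lambda$ for $\beta\ge5$.

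Inputs $x_1,\dots,x_M$ are *shattered with margin $1/\lambda$* if for every $\xi\in\{\pm1\}^M$ some $f\in F_\beta$ has $\xi_jf(x_j)\ge1/\lambda$ for all $j$. Let $\operatorname{fat}(\beta,\lambda)$ be the largest such $M$ over all $d,K_0,w$. By Lemma 2.3(c) below, lower bounds on this number are lower bounds on the generalization gap.

**Theorem 2.1 (Basic bounds).**

(a) For $\phi=\tanh$, the generalization bounds hold with $Q=\beta+\log L+\log\log(\lambda W)$, and $\operatorname{fat}(\beta,\lambda)\le CWQ$.

(b) Let $\beta\ge1/W$. For tanh, $\operatorname{fat}(\beta,\lambda)\ge (W\log\log\lambda)/C$ whenever $\log\lambda\ge C\log^2W$. For the ReLU, $\operatorname{fat}(\beta,\lambda)\ge (W\log\lambda)/C$ whenever $\lambda\ge W^C$.

(c) If $C\log W\le\beta\le\min\{L,\log\lambda\}$, then, with absolute implied constants,
$$\operatorname{fat}(\beta,\lambda)=\begin{cases}\Theta\big(W(\beta+\log\lambda)\big)&\text{for the ReLU},\\[2pt] \Theta\big(W(\beta+\log\log\lambda)\big)&\text{for tanh}.\end{cases}$$

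### 2.2 Tools

Section 3 concerns the *averaging setting*, in which the conditions $\|w\|=1$, $\|x\|\le1$ are replaced by $\|w\|_1=1$, $\|x\|_\infty\le1$. We write $\operatorname{fat}_{\rm avg}$ for its shattering number. The lemmas of this section cover both settings and arbitrary $\phi$.

**Definition 2.2.** For $r>0$ and $0<\epsilon<1$, let $D(r,\epsilon)$ be the least integer $D\ge1$ such that some polynomial of degree at most $D$ is within $\epsilon r$ of $\phi$ on $[-r,r]$.

We use four classical facts. The first two can be found in DeVore and Lorentz (1993).

- *Markov.* A real or complex polynomial $p$ of degree at most $D$ satisfies $\max|p'|\le(D^2/R)\max|p|$ on $[-R,R]$.
- *Jackson and Bernstein.* Always $D(r,\epsilon)\le C/\epsilon$. For the ReLU, $D(r,\epsilon)\ge1/(C\epsilon)$.
- *Whitney, with the constant of Sendov (1987).* If $h$ is continuous and $|\Delta_y^jh(t)|\le\omega$ whenever $[t,t+jy]\subseteq[-1,1]$, then $h$ is within $6\omega$ on $[-1,1]$ of a polynomial of degree less than $j$.
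- *Warren* (Anthony and Bartlett, 1999, Theorem 8.3). For $m\ge W$ polynomials $P_j$ of degree at most $J$ on $\mathbb R^W$, the vector $(\mathbf 1[P_j>0])_{j\le m}$ takes at most $2(2emJ/W)^W$ values.

We also use that a ball of radius $\beta$ in a $W$-dimensional normed space is covered by $(1+2\beta/\zeta)^W$ balls of radius $\zeta$ centered in it. The next two lemmas are routine, and are proved in Appendices A and B.

**Lemma 2.3.** Suppose $B\ge2$ and $\mathcal N(\ell_{F_\beta},\alpha)\le(B/\alpha)^{CW}$ for all $\alpha\in(0,1]$, all $d,K_0,w$ and all monotone losses. Then:

(a) The generalization bounds hold with $Q=\log B$.

(b) At most $CW\log B$ inputs are shattered with margin $1/\lambda$.

In the other direction, with no covering assumption:

(c) Suppose $M\ge2$ inputs are shattered with margin $1/\lambda$, $n\ge M$, and $\ell$ is the margin loss. For some $P$, with probability at least $1/C$, some $f\in F_\beta$ has $\mathbb E_S[\ell_f]=0$ and $\mathbb E_P[\ell_f]\ge M/(Cn)$. For another $P$, with probability at least $1/C$, some $f\in F_\beta$ has $\mathbb E_P[\ell_f]-\mathbb E_S[\ell_f]\ge\sqrt{M/n}/C$.

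**Lemma 2.4.** Let $\phi=\tanh$.

(a) If $R\ge1$, $r\le R$ and $\epsilon\le1/2$, then $D(r,\epsilon)\le CR\log(R/\epsilon)$.

(b) If $r\le1$ and $m\ge2$ is even, then $D\big(r,(r/m)^{Cm}\big)\ge m$.

### 2.3 Proof of Theorem 2.1(a)

In this subsection, let
$$\Gamma=\lambda We^\beta,\qquad\epsilon=\Gamma^{-6},\qquad R=e^{\beta+1}.$$
Let $D_*=\sup_{r\le R}D(r,\epsilon)$ in the basic setting and $D_*=D(RW,\epsilon)$ in the averaging setting.

Consider a unit $o$ of the last feature map. Its receptive field has at most $c(kL)^2\le W^2$ units in each layer, and each input entry lies in at most $W^2$ such fields. Let $x_o$ be $x$ with the entries outside the field of $o$ set to zero. Put $\rho_o=\|x_o\|$ in the basic setting and $\rho_o=W$ in the averaging setting. In both cases (by Cauchy–Schwarz in the first),
$$\|x_o\|\le\rho_o,\qquad\sum_o|w_o|\rho_o\le W.\tag{1}$$
Changing one layer at a time shows that the value of $o$ is $\rho_oe^{2\beta}$-Lipschitz on $\mathcal K_\beta$. So the loss is $\Gamma^2$-Lipschitz in $K$, and
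$$\mathcal N(\ell_{F_\beta},\alpha)\le(1+2\beta\Gamma^2/\alpha)^W\le(\Gamma^4/\alpha)^W.\tag{2}$$
This is the argument of Long and Sedghi. We improve on it by using much larger balls.

**Lemma 2.5.** Suppose $D_*<\Gamma$, and let $\zeta=1/(4LD_*^2)$ and $J=\lceil\log_2(1/\epsilon)\rceil$. For every $\bar K\in\mathcal K_\beta$ and every input $x$, there is a polynomial $P_x$ of degree at most $J$ such that
$$|f_K(x)-P_x(K)|\le\frac1{\lambda\Gamma^2}\qquad\text{for all }K\in\mathcal K_\beta\text{ with }\|K-\bar K\|_\sigma\le\zeta/2 .$$

*Proof.* Fix $o$ with $\rho=\rho_o>0$. Its value is $\rho$ times the value of the same unit in the network with activation $h(t)=\phi(\rho t)/\rho$ and input $x_o/\rho$. There is a polynomial $p$ of degree at most $D_*$ with $p(0)=0$ and $|p-h|\le2\epsilon R$ on $[-R,R]$.

We first show that $p$ is almost nonexpansive. Let $A=\max_{[-R,R]}|p'|$. Starting at a maximizer, move a distance $y=R\Gamma^{-3}$ within the interval. Markov's inequality bounds $p''$, and $h$ is 1-Lipschitz, so
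$$Ay-\frac{D_*^2A}{2R}y^2\le y+4\epsilon R .$$
Thus $A(1-1/(2\Gamma))\le1+4\Gamma^{-3}$, which gives $A\le1+1/\Gamma\le e^{1/(2L)}$. Iterating Markov's inequality gives $|p^{(j+1)}|\le(D_*^2/R)^jA$ on $[-R,R]$. By Taylor expansion, $|p'|\le e^{1/L}$ on the convex set
$$U=\{z\in\mathbb C:\operatorname{dist}(z,[-R,R])\le2R\zeta\}.$$

Now run the network on $x_o/\rho$ with activation $p$. For $K\in\mathcal K_\beta$, let $\beta_j=\|\operatorname{op}(K^{(j)}-K_0^{(j)})\|$, and let $z_i$ be the vector of preactivations in layer $i$. By induction,
$$\|z_i\|\le e^{(i-1)/L}\prod_{j\le i}(1+\beta_j)\le R .$$
Let $E_i$ be the norm of the difference between the $h$-network and the $p$-network in layer $i$, restricted to the field of $o$. Then $E_i\le(1+\beta_i)E_{i-1}+2\epsilon RW$. So the two values of $o$ differ by at most $2\epsilon RWLe^\beta$.

Next take $K=\bar K$, and perturb it by a complex $Z$ whose layers have operator norms $\zeta_j$ with $\sum_j\zeta_j\le\zeta$. Let $\tilde z_i$ be the new preactivations. Then $\|\tilde z_1-z_1\|\le\zeta_1$, and for $i\geq2$,
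$$\tilde z_i-z_i=\operatorname{op}(\bar K^{(i)}+Z^{(i)})\big(p(\tilde z_{i-1})-p(z_{i-1})\big)+\operatorname{op}(Z^{(i)})\,p(z_{i-1}).$$
By induction, all entries of $\tilde z_i$ lie in $U$, and
$$\|\tilde z_i-z_i\|\le e^{(i-1)/L}\Big(\prod_{j\le i}(1+\beta_j+\zeta_j)-\prod_{j\le i}(1+\beta_j)\Big)\le R(e^\zeta-1)\le2R\zeta .$$
The value of $o$ in the perturbed $p$-network therefore has modulus at most $4R$.

For real $Y$ with $\|Y\|_\sigma\le\zeta/2$, apply this to $Z=zY$ with $|z|\le2$. By Cauchy's estimate, the degree-$j$ part of the Taylor expansion at $\bar K$ is at most $4R2^{-j}$ in absolute value at $Y$. Truncating at degree $J$ thus costs at most $4R\epsilon$.

Altogether, the value of $o$ is within $\rho_o\epsilon R(4+2WLe^\beta)\le\rho_o\epsilon(We^\beta)^3$ of a polynomial of degree at most $J$. Summing with (1) gives a total error of at most $\epsilon(We^\beta)^4\le1/(\lambda\Gamma^2)$. ∎

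**Lemma 2.6.** For every monotone loss and $\alpha\in(0,1]$,
$$\mathcal N(\ell_{F_\beta},\alpha)\le\Big(\frac{LD_*\log\Gamma}{\alpha}\Big)^{CW}.$$

*Proof.* If $\alpha\le1/\Gamma$ or $D_*\ge\Gamma$, this follows from (2). Otherwise, cover $\mathcal K_\beta$ by $(1+16\beta LD_*^2)^W$ balls of radius $\zeta/2$. Suppose that $M$ members of $\mathcal K_\beta$ in one ball have loss functions pairwise more than $\alpha$ apart in $L_1(\mu)$. By Lemma 2.5, the corresponding functions $(x,y)\mapsto\ell(P_x(K),y)$ are pairwise at least $\alpha/2$ apart.

We use the sampling argument of Dudley (1978). Write $M=e^{uW}$ and suppose $u\ge1$. Draw $m=\lceil4uW/\alpha\rceil$ independent triples $(x_j,y_j,t_j)$ from $\mu\times\mathrm{Unif}[0,1]$. Two of our parameters give the same vector
$$\big(\mathbf 1[\ell(P_{x_j}(K),y_j)>t_j]\big)_{j\le m}$$
with probability at most $(1-\alpha/2)^m\le M^{-2}$. So for some draw all $M$ vectors are distinct.

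Since $\ell$ is monotone and continuous, each coordinate is the indicator of a strict polynomial inequality in $K$ of degree at most $J$. Warren's bound gives $e^{uW}\le2(10euJ/\alpha)^W$. Using $u\le e^{u/2}$, we obtain $M\le(60J/\alpha)^{2W}$, which also holds if $u<1$.

A maximal separated set is a cover. Multiply by the number of balls, and use $\beta\le\log\Gamma$ and $J\le10\log\Gamma$. ∎

*Proof (of Theorem 2.1(a)).* Lemma 2.4(a) gives $D_*\le Ce^\beta\log\Gamma$. Also $\log\log\Gamma\le\beta+\log\log(\lambda W)$. Apply Lemmas 2.6 and 2.3. ∎

### 2.4 Proof of Theorem 2.1(b) and (c)

Call a pair $(a,r)$ *admissible* if $r>0$, $0<|\phi(a)|\le1$, and
$$\frac{|a|+8r}{|\phi(a)|}\le1+\frac{\beta}{2L}.\tag{3}$$
This says that the distance budget suffices to carry a signal of size $|a|$ through all the layers, with some room to spare.

Replacing $\phi(t)$ by $\pm\phi(\pm t)$ changes neither $D(r,\epsilon)$ nor the shattering numbers, since the signs can be absorbed into the kernels and $w$. So we assume $a>0$ and $b:=\phi(a)>0$. Put
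$$g=a/b,\qquad\psi(z)=\phi(gz).$$
Then $g\ge1$, $g^L\le e^{\beta/2}$ and $r/b\le\beta/(16L)$. The map $\psi$ fixes $0$ and $b$, so $\psi^j([0,b])\supseteq[0,b]$ for every $j$.

**The network.** Let $\kappa=\lfloor k/2\rfloor$. After reflecting the image if necessary, $I\supseteq\{0,\dots,\kappa\}$. Let $T=\{0,\dots,\kappa-1\}^2$ and $\vec\kappa=(\kappa,0)$. Form five groups $X,U^+,U^-,G,V$ of $c'=\lfloor c/5\rfloor$ channels each, and give any remaining channels zero weights. Fix $0<\tau\le\beta/(2Lg)$. Layer $i$ computes the preactivations
$$\begin{aligned}
X'(p)&=gX(p+\vec\kappa),\qquad (U^{\pm})'(p)=gU^\pm(p+\vec\kappa),\\
G'(p)&=\frac1b\Big(\sum_{t\in T}\Theta^{(i)}_tX(p+t)+4rU^+(p)-4rU^-(p)\Big),\\
V'(p)&=g\big(V(p)+\tau G(p)\big).
\end{aligned}$$
For $i\le L/2$, the entries of the $c'\times c'$ matrices $\Theta_t^{(i)}$ are *free parameters* ranging over $[0,r/W]$. For larger $i$ they are zero. There are $W_0=\lfloor L/2\rfloor\kappa^2c'^2\ge W/C$ free parameters.

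Let $K_0^{(i)}$ shift $X$ and $U^\pm$ by $\vec\kappa$, copy $V$, and output zero in all other channels. It has operator norm 1. Each layer above is within
$$(g-1)+\frac{4\sqrt2\,r}{b}+\frac{\kappa^2c'r}{Wb}+g\tau\le(g-1)+\frac{8r}b+g\tau\le\frac\beta L$$
of $K_0^{(i)}$. Hence all these networks belong to $F_\beta$.

**Lemma 2.7.** Let $\theta$ be a free parameter in layer $i$, and let $s\in[0,1]$, $|u|\le4r$ and $v\in[0,b]$. There is an $L\kappa\times\kappa$ input patch with at most three nonzero entries, all in $[0,b]$, for which one unit of the last feature map has the value
$$\psi^{L-i}\big(v+\tau\phi(s\theta+u)\big).\tag{4}$$
This holds whatever the other free parameters and the input outside the patch may be. If the patch is filled with zeros, that unit has value zero.

We call the patch a *probe*, and (4), as a function of $\theta$, its *response*.

*Proof.* Let $\theta$ be entry $(j',j)$ of $\Theta^{(i)}_t$, and put the corner of the patch at the origin. Using $\psi^l([0,b])\supseteq[0,b]$, place

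- a preimage of $sb$ under $\psi^{i-1}$ in channel $X_j$, at pixel $t+(i-1)\vec\kappa$;
- a preimage of $|u|b/(4r)$ under $\psi^{i-1}$ in channel $U^+_{j'}$ or $U^-_{j'}$, according to the sign of $u$, at pixel $(i-1)\vec\kappa$;
- a preimage of $v$ under $\psi^i$ in channel $V_{j'}$, at pixel $0$.

The unit $G_{j'}(0)$ in layer $l$ depends only on the input pixels $T+(l-1)\vec\kappa$. These sets are disjoint for different $l$ and lie in the patch. So this unit equals $\phi(s\theta+u)$ in layer $i$ and zero in every other layer. Consequently $V_{j'}(0)$ equals $v$ in layer $i$, and equals (4) in layer $L$. The last claim follows from $\phi(0)=0$. ∎

A *mixture* of a family of functions is an integral of its members against a signed measure of total variation at most 1. A family of functions on $[0,r/W]$ *reads $q$ bits with amplitude $\gamma$* if there are mixtures $H_1,\dots,H_q$ and points $\theta_\xi$, for $\xi\in\{\pm1\}^q$, with
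$$\xi_lH_l(\theta_\xi)\ge\gamma\qquad\text{for all }l\text{ and }\xi .$$
Here $q\ge1$ and $\gamma>0$.

**Lemma 2.8.** Suppose that, for each free parameter, the responses of its probes read $q$ bits with amplitude $\gamma$. Then $W_0q$ inputs are shattered with margin $\gamma/(Wq)$ in the averaging setting. The same holds in the basic setting if the probes used have entries at most $2^{-q-1}$.

*Proof.* Fix a free parameter $\theta$ and $l\le q$. By Carathéodory's theorem, $H_l$ agrees at the $2^q$ points $\theta_\xi$ with a combination of at most $2^q+1$ responses, with coefficients satisfying $\sum_j|\mu_j|\le1$.

Take $d$ large enough to reserve disjoint patches for all triples $(\theta,l,j)$. Let $w$ equal $\mu_j$ at the output unit of the corresponding patch, and zero at all other units. Let $x_{\theta,l}$ contain the probes in the patches of $(\theta,l)$ and zeros elsewhere. If $\theta$ is set to $\theta_\xi$, then $f_K(x_{\theta,l})=H_l(\theta_\xi)$.

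The free parameters can be set independently, so these inputs are shattered with margin $\gamma$. Since $\|w\|\le\|w\|_1\le Wq$, normalizing $w$ loses at most a factor of $Wq$. Always $\|x_{\theta,l}\|_\infty\le1$. Under the extra hypothesis, $\|x_{\theta,l}\|^2\le3(2^q+1)4^{-q-1}\le1$. ∎

For a general activation, the map $\psi^{L-i}$ in (4) may be very irregular. Averaging over $v$ removes it. Let
$$\mathcal A_r=\{\theta\mapsto\phi(s\theta+u)/r\;:\;s\in[0,1],\ |u|\le4r\}.$$

**Lemma 2.9.** Suppose $(a,r)$ is admissible, $\mathcal A_r$ reads $q$ bits with amplitude $\gamma\le1$, and
$$\lambda\ge\frac{W^2q\,e^\beta}{\gamma^2r\beta}.$$
Then $\operatorname{fat}_{\rm avg}(\beta,\lambda)\ge Wq/C$. If $b\le2^{-q-1}$, then also $\operatorname{fat}(\beta,\lambda)\ge Wq/C$.

*Proof.* Take $\tau=\gamma\beta e^{-\beta}/(4L)$, which is at most $\beta/(2Lg)$. The map $\Phi=\psi^{L-i}$ is $e^{\beta/2}$-Lipschitz and fixes $0$ and $b$. Define
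$$\bar\Phi(z)=\frac1b\int_0^b\big(\Phi(v+z)-\Phi(v)\big)\,dv .$$
Its derivative is $(\Phi(b+z)-\Phi(z))/b$, which is within $2e^{\beta/2}|z|/b$ of $1$. Hence $|\bar\Phi(z)-z|\le e^{\beta/2}z^2/b$.

The constant $\Phi(v)$ is the response with $s=u=0$. So $\frac12\bar\Phi(\tau\phi(s\theta+u))$ is a mixture of responses. Since $|\phi(s\theta+u)|\le5r$ and $\beta^2e^{-\beta/2}\le3$,
$$\big|\bar\Phi(\tau\phi(s\theta+u))-\tau\phi(s\theta+u)\big|\le\frac{25e^{\beta/2}\tau^2r^2}{b}\le\tau r\gamma\,\frac{25\beta^2e^{-\beta/2}}{64L^2}\le\frac{\tau r\gamma}2 .$$
Integrating over $(s,u)$ shows that the responses read $q$ bits with amplitude $\tau r\gamma/4$. Apply Lemma 2.8 and use $16L\le W$. ∎

The next two lemmas show that $\mathcal A_r$ reads many bits when $D(r,\epsilon)$ is large. In their proofs we rescale. With $h(t)=\phi(rt)/r$, the family consists of the functions $h(s\theta+u)$, where $\theta\in[0,1/W]$, $s\in[0,1]$ and $|u|\le4$.

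The first lemma is effective for small degrees. Its elimination step is the one used in proofs of the Darmois–Skitovich theorem.

**Lemma 2.10.** If $m=2^q\le D(r,\epsilon)$, then $\mathcal A_r$ reads $q$ bits with amplitude $\gamma=\epsilon(8m^2W)^{-m}$.

*Proof.* Let $\theta_j=j/(mW)$ for $0\le j<m$. The restrictions of the mixtures to these points form a compact, convex, symmetric subset of $\mathbb R^m$. It suffices to show that this set contains $[-\gamma,\gamma]^m$. If it does not, separation gives $\alpha\in\mathbb R^m$ with $\|\alpha\|_1=1$ such that
$$F(s,u)=\sum_j\alpha_jh(s\theta_j+u)$$
satisfies $|F|\le\gamma$ on $[0,1]\times[-4,4]$.

Choose $j_0$ with $|\alpha_{j_0}|\ge1/m$. Let $0<y\le1/(2m^2W)$ and $|t|\le1$. For $j\ne j_0$, translating $(s,u)$ by
$$\frac{y}{\theta_{j_0}-\theta_j}\,(1,-\theta_j)$$
leaves $s\theta_j+u$ unchanged and increases $s\theta_{j_0}+u$ by $y$. Apply the $m-1$ corresponding difference operators to $F$ at the point $(1/2,\,t-\theta_{j_0}/2)$. Each translation moves each coordinate by at most $1/(2m)$, so all evaluations stay in the rectangle. Only the term $j_0$ survives, and therefore
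$$|\Delta_y^{m-1}h(t)|\le m2^{m-1}\gamma .$$

Any step $Y\le2$ equals $Jy$ with $J=4m^2W$ and $y$ as above. The difference $\Delta_Y^{m-1}h(t)$ is a sum of $J^{m-1}$ terms $\Delta_y^{m-1}h(t')$, with $t'\in[t,t+(m-1)Y]$. When this interval lies in $[-1,1]$, we get
$$|\Delta_Y^{m-1}h(t)|\le m(8m^2W)^{m-1}\gamma<\epsilon/6 .$$
By Whitney's theorem, $h$ is within $\epsilon$ on $[-1,1]$ of a polynomial of degree less than $m-1$. This contradicts $D(r,\epsilon)\ge m$. ∎

The second lemma is effective for large degrees. It avoids the exponential loss in $m$ by isolating a single frequency.

**Lemma 2.11.** If $\epsilon\le1/C$ and $D(r,\epsilon)\ge C\,8^qW\log^2(1/\epsilon)$, then $\mathcal A_r$ reads $q$ bits with amplitude $\epsilon^5$.

*Proof.* Write $D=D(r,\epsilon)$ and $N=\lceil5\log(1/\epsilon)\rceil$. We use an Ehrenpreis cutoff: let $\chi$ be the convolution of $\mathbf 1_{[-3/2,3/2]}$ with $N$ copies of the uniform density on $[-\frac1{2N},\frac1{2N}]$. Then $0\le\chi\le1$, $\int\chi=3$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. Also $|\chi^{(j)}|\le(2N)^j$ almost everywhere, for $j\le N$.

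Regard $f=h\chi$ as a $2\pi$-periodic function. It is bounded by 2 and is $5N$-Lipschitz, so its Fourier coefficients satisfy $\sum_\nu\nu^2|\hat f(\nu)|^2\le25N^2$.

We claim that $|\hat f(\nu)|>\epsilon^4$ for some $\nu>D/8$. Suppose not, and let $\Omega=\lfloor D/8\rfloor\ge\log(1/\epsilon)$. Splitting the sum at $J=\lceil\epsilon^{-5/2}\rceil$ and using Cauchy–Schwarz gives
$$\sum_{|\nu|>\Omega}|\hat f(\nu)|\le2J\epsilon^4+5N\sqrt{2/J}\le\epsilon/2 .$$
In the remaining terms, replace each $e^{\mathrm i\nu t}$ by its Taylor polynomial of degree $8\Omega-1$. On $[-1,1]$ this costs at most $2(2\Omega+1)(e/8)^{8\Omega}\le\epsilon/2$. We have then approximated $h$ within $\epsilon$ by a polynomial of degree less than $D$, a contradiction.

Fix such a $\nu$ and put
$$\Psi(t)=\frac1{2\pi}\int h(z)\chi(z-t)e^{-\mathrm i\nu z}\,dz .$$
Then $\Psi(0)=\hat f(\nu)$, and $|\Psi^{(N)}|\le2(2N)^N$ on $[-1,1]$. On $[-\frac1{16},\frac1{16}]$, the Taylor polynomial $P$ of $\Psi$ at $0$ of degree $N-1$ therefore satisfies $|\Psi-P|\le2(e/8)^N\le2\epsilon^5$.

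Let $t_0$ maximize $|P|$ on this interval, and let $A=|P(t_0)|>\epsilon^4$. Markov's inequality gives $|P'|\le16N^2A$ there. With $\varrho=1/(100N^2W)$, choose a subinterval $[t_1,t_1+\varrho]$ containing $t_0$. On it, $|\Psi-P(t_0)|\le A/4$.

Choose $\omega$ with $|\omega|=1$ and $\omega e^{\mathrm i\nu t_1}P(t_0)=A$. For $s\in[0,1]$, the function
$$H_s(\theta)=\operatorname{Re}\Big[\frac\omega{2\pi}\int h(s\theta+t_1+u)\chi(u)e^{-\mathrm i\nu u}\,du\Big]=\operatorname{Re}\big[\omega e^{\mathrm i\nu(t_1+s\theta)}\Psi(t_1+s\theta)\big]$$
is a mixture. It is within $A/4$ of $A\cos(\nu s\theta)$ for $\theta\in[0,\varrho]$.

We finish with the familiar shattering by cosines. Let
$$\theta_\xi=\varrho\sum_{j:\,\xi_j=-1}8^{-j},\qquad s_l=\frac{\pi8^l}{\nu\varrho}.$$
The hypothesis on $D$ ensures $s_l\le1$ for $l\le q$. Modulo $2\pi$, the angle $\nu s_l\theta_\xi$ lies in $\pi\mathbf 1[\xi_l=-1]+[0,\pi/7]$. Hence $\xi_lH_{s_l}(\theta_\xi)\ge A(\cos(\pi/7)-1/4)\ge\epsilon^5$. ∎

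*Proof (of Theorem 2.1(b)).* By monotonicity we may take $\beta=1/W$.

For the ReLU, let $a=b=2^{-q-1}$ and $r=\beta b/(16L)$, so that $(a,r)$ is admissible. With $\epsilon=8^{-2q}$ we have $D(r,\epsilon)\ge8^{2q}/C$. So Lemma 2.11 applies once $q\ge C\log W$. The requirement of Lemma 2.9 is then met when $\lambda\ge2^{C_1q}$, for an absolute constant $C_1$. Take $q=\lfloor(\log_2\lambda)/C_1\rfloor$.

For tanh, let $m=2^q$ be the largest power of two not exceeding $(\log\lambda)^{1/4}$. Let $a=1/(2mW)$ and $r=\beta b/(32L)$. Since $a\coth a-1\le a^2/3\le\beta/(4L)$, the pair is admissible. Also $b\le2^{-q-1}$ and $r\ge(mW)^{-C}$. By Lemmas 2.4(b) and 2.10, $\mathcal A_r$ reads $q$ bits with amplitude $(mW)^{-Cm}$. Lemma 2.9 then requires only $\log\lambda\ge Cm\log(mW)$. This holds because $\log W\le\sqrt{\log\lambda}$ and $\lambda$ is large. Finally, $q\ge(\log\log\lambda)/C$. ∎

*Proof (of Theorem 2.1(c)).* For the ReLU, combine (2), Lemma 2.3(b) and part (b), noting that $\beta\le\log\lambda$.

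For tanh, the upper bound is part (a). Part (b) supplies the term $W\log\log\lambda$ unless $\log\lambda<C\log^2W$, and in that case $\log\log\lambda\le C\beta$. It remains to prove $\operatorname{fat}(\beta,\lambda)\ge W\beta/C$.

Choose $a$ so that $g=a\coth a=1+\beta/(4L)$. Let $r=\beta b/(32L)$ and $\tau=\beta/(4L)$. Then $(a,r)$ is admissible and $\tau\le\beta/(2Lg)$. From $g-1\le a^2/3$ we get $b\ge1/W$, and so $r,\tau\ge W^{-2}$.

The map $\psi$ is odd and increasing, and $z\le\psi(z)\le b$ on $[0,b]$. The function $t\coth t-1$ is convex and increasing on $[0,\infty)$, and vanishes at $0$. For $0<z\le3b/4$, it follows that
$$\frac{\psi(z)}z=\frac{g}{gz\coth(gz)}\ge\frac g{1+\frac34(g-1)}\ge1+\frac\beta{28L}.$$
As $L-i\ge L/2$, we obtain
$$\psi^{L-i}(z)\ge\min\{3b/4,\;e^{\beta/60}z\}\qquad\text{for }z\in[0,b].\tag{5}$$

Let $q=\lfloor\beta/200\rfloor$, $m=2^q$, $s=1/(2m)$ and $y=r/(mW)$. For $j=0,\dots,m$, use the probe with this $s$, with $u=-sjy$ and with $v=0$. Because $\psi(z)\ge z$ on $[0,b]$, its entries are at most $2^{-q-1}$. Its response is
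$$R_j(\theta)=\psi^{L-i}\big(\tau\tanh(s(\theta-jy))\big),$$
which lies in $[-b,b]$ and is nonincreasing in $j$.

Let $\theta=(j_0-\frac12)y$ with $1\le j_0\le m$. Since $\beta\ge C\log W$,
$$\tau\tanh(sy/2)\ge\frac1{8m^2W^5}\ge e^{-\beta/60}.$$
So (5) gives $R_{j_0-1}(\theta)\ge3b/4$ and $R_{j_0}(\theta)\le-3b/4$. The nonnegative numbers $R_{j-1}(\theta)-R_j(\theta)$ sum to at most $2b$, and the one with $j=j_0$ is at least $3b/2$. For any signs $\varsigma_j$, the mixture
$$\frac1{2m}\sum_{j=1}^m\varsigma_j(R_{j-1}-R_j)$$
therefore has sign $\varsigma_{j_0}$ and magnitude at least $b/(2m)$ at $\theta$.

Thus these responses read $q$ bits with amplitude $b/(2m)$. By Lemma 2.8, $W_0q\ge W\beta/C$ inputs are shattered with margin $b/(2mWq)\ge e^{-\beta}\ge1/\lambda$. ∎

### 2.5 Comparisons

For a concrete case, let $L\ge C\log W$, let $\beta=C\log W$, and let the margin be $2^{-p}$ with $p\ge2\beta$. The bound of Long and Sedghi asks for order $Wp$ examples. For the ReLU this is necessary. For tanh the correct order is $W\log(Wp)$.

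For each fixed $d$, tanh networks have finite VC dimension. Karpinski and Macintyre (1997) give a bound of order $(WLcd^2)^2$, and Kratsios et al. (2026) prove finiteness for a wide class of architectures. Theorem 2.1(b) shows that no such margin-free bound can be uniform in $d$, even when $\beta=1/W$.

The monotonicity of the loss in Theorem 2.1(a) cannot be dropped. In the tanh network of part (c), the response of the probe with $s=1$ and $u=v=0$ ranges over an interval of length at least $W^{-C}$. A general $\lambda$-Lipschitz loss can take arbitrary values in $\{0,1\}$ at points $1/\lambda$ apart. With the label selecting a digit, the loss itself then reads order $\log\lambda$ digits of each free parameter.

## 3 A bound for every activation

### 3.1 The setting

An image of unit Euclidean norm has only boundedly many entries of constant size. In the basic setting, a large image therefore mostly exercises the activation near zero. We now turn to the averaging setting, where $\|x\|_\infty\le1$ and $\|w\|_1=1$. It models bounded pixel intensities and a final signed, weighted average. By (2), the argument of Long and Sedghi gives $Q=\beta+\log(\lambda W)$ here, again for every activation and every $d$.

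**Theorem 3.1 (General bounds).** Let $\phi$ be any 1-Lipschitz function with $\phi(0)=0$, and consider the averaging setting.

(a) With $\Gamma=\lambda We^\beta$, the generalization bounds hold with
$$Q=\log D\big(e^{\beta+1}W,\;\Gamma^{-6}\big)+\log L+\log\log\Gamma,$$
and $\operatorname{fat}_{\rm avg}(\beta,\lambda)\le CWQ$.

(b) If $(a,r)$ is admissible, $D(r,\epsilon)\ge W^C$ and $\lambda\ge\epsilon^{-C}e^\beta/(r\beta)$, then
$$\operatorname{fat}_{\rm avg}(\beta,\lambda)\ge\frac1C\,W\log D(r,\epsilon).$$

In the following corollary, $\phi,L,k,c$ and $\beta$ are fixed while $\lambda\to\infty$. The constants $C$ remain absolute.

**Corollary 3.2.** Let $s\ge1$ be an integer.

(a) If $\phi$ is $s$ times continuously differentiable, then for every $\beta$,
$$\limsup_{\lambda\to\infty}\frac{\operatorname{fat}_{\rm avg}(\beta,\lambda)}{W\log\lambda}\le\frac Cs .$$
If it is not, there is $A=A(\phi,s)$ such that this limit superior is at least $1/(Cs)$ for all $\beta\ge AL$.

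(b) If $\phi$ is real analytic, then for every $\beta$,
$$\limsup_{\lambda\to\infty}\frac{\operatorname{fat}_{\rm avg}(\beta,\lambda)}{W\log\log\lambda}\le C .$$
For every nonlinear $\phi$, there is $A=A(\phi)$ such that this limit superior is at least $1/C$ for all $\beta\ge AL$.

The upper estimates also hold with $WQ$ in place of $\operatorname{fat}_{\rm avg}$. In particular, the generalization bounds hold with $Q=o(\log\lambda)$ for every $\beta$ if and only if $\phi$ is infinitely differentiable.

### 3.2 Proof of Theorem 3.1

Part (a) follows from Lemmas 2.6 and 2.3.

For part (b), write $D=D(r,\epsilon)$ and $E=\log(1/\epsilon)$. By Jackson's theorem and the hypothesis $D\ge W^C$, we have $\epsilon\le1/W$, and $\epsilon$ is small enough for Lemma 2.11. There are two cases.

If $D\ge E^4$, let $q=\lfloor\frac14\log_8D\rfloor$. Then $8^qWE^2\le WD^{3/4}$, which is smaller than $D$ by a large constant factor. By Lemma 2.11, $\mathcal A_r$ reads $q$ bits with amplitude $\epsilon^5$.

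If $D<E^4$, then $200\le W\le E$. Let $q=\lfloor\frac18\log_2D\rfloor$, so that $m=2^q\le\sqrt E$. Then
$$(8m^2W)^m\le(8E^2)^{\sqrt E}\le e^E=1/\epsilon .$$
By Lemma 2.10, $\mathcal A_r$ reads $q$ bits with amplitude $\epsilon^2$.

In both cases $q\ge(\log D)/C$, and the amplitude $\gamma$ satisfies $W^2q/\gamma^2\le\epsilon^{-C}$. Lemma 2.9 completes the proof. ∎

### 3.3 Proof of Corollary 3.2

Let $e_m(r)$ be the least uniform error in approximating $\phi$ on $[-r,r]$ by polynomials of degree at most $m$. We use the following theorems of Jackson and Bernstein (DeVore and Lorentz, 1993).

- If $\phi$ is $s$ times continuously differentiable, then $e_m(r)=O(m^{-s})$.
- If $\phi$ is real analytic, then $e_m(r)$ decays geometrically.
- If $e_m(r)=O(m^{-s-1})$, then $\phi$ is $s$ times continuously differentiable on $(-r,r)$.
- A polynomial of degree at most $m$ that is bounded by 1 on $[-r,r]$ is bounded by $(1+2|z|/r)^m$ at every $z\in\mathbb C$.

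The first two show that the degree in Theorem 3.1(a) is $O(\lambda^{6/s})$ and $O(\log\lambda)$, respectively. This proves the upper estimates.

For the lower estimates, $\phi$ is not identically zero, so we can fix $a$ with $0<|\phi(a)|\le1$. Given $r$, the pair $(a,r)$ is admissible whenever $\beta\ge AL$, where $A=2(|a|+8r)/|\phi(a)|$.

Suppose $\phi$ is not $s$ times continuously differentiable. Then for some $r$ there are infinitely many $m$ with $e_m(r)>rm^{-s-1}$, that is, with $D(r,m^{-s-1})>m$. For all large such $m$, Theorem 3.1(b) gives $\operatorname{fat}_{\rm avg}\ge(W\log m)/C$ at $\lambda=m^{C(s+1)}e^\beta/(r\beta)$. This proves (a).

For (b), it suffices to find $r$ such that $e_m(r)>r\exp(-m^2)$ for infinitely many $m$. Indeed, Theorem 3.1(b) then gives $\operatorname{fat}_{\rm avg}\ge(W\log m)/C$ with $\log\lambda=Cm^2+O(1)$.

Suppose there is no such $r$. For each $r$, the best approximants $p_m$ then satisfy, for all large $m$,
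$$|p_{m+1}(z)-p_m(z)|\le2r\exp(-m^2)\,(1+2|z|/r)^{m+1}.$$
So they converge to an entire function $F$ with $|F(z)|\le\exp(O(\log^2(2+|z|)))$. By the identity theorem $F$ does not depend on $r$, and hence $F=\phi$ on $\mathbb R$. The function $F(z)/z$ is entire, has order zero, and is bounded by 1 on $\mathbb R$. By the Phragmén–Lindelöf principle it is bounded in both half-planes, and therefore constant. Thus $\phi$ is linear, a contradiction. ∎

### 3.4 More comparisons

The Lipschitz argument gives the same bound for all the usual activations. Corollary 3.2 separates them, after the shift or rescaling needed to make them 1-Lipschitz and zero at the origin. For the ReLU, leaky ReLU, hard tanh and ELU, the order $\log\lambda$ is optimal. For tanh, the logistic function, softplus, GELU and SiLU, the optimal order is $\log\log\lambda$. Finitely many derivatives improve only the constant, in inverse proportion to their number.

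All our lower bounds are worst-case over $d$, $K_0$ and $w$, the quantities in which the bounds of Long and Sedghi are uniform. They do not describe a typical random initialization. The two parts of Theorem 3.1 use different intervals and polynomially related accuracies, and the lower estimates of Corollary 3.2 hold along a sequence of margins. Those of Theorem 2.1 hold at every margin in the stated ranges. We do not know whether the term $\log L$ in Theorem 2.1(a) is needed outside the range of part (c).

## A Proof of Lemma 2.3

(a) Theorem 3 of Haussler (1992) states that, for $0<a<1$ and $\nu>0$, the probability that some $f$ has
$$|\mathbb E_P[\ell_f]-\mathbb E_S[\ell_f]|>a\big(\nu+\mathbb E_P[\ell_f]+\mathbb E_S[\ell_f]\big)$$
is at most $4\,\mathcal N(\ell_{F_\beta},a\nu/8)\exp(-a^2\nu n/16)$. The first bound follows on taking $a=\eta/(2+\eta)$ and $\nu=C_\eta(W\log(Bn)+\log(1/\delta))/n$.

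For functions with values in $[0,1]$, an $\alpha^2$-cover in $L_1$ is an $\alpha$-cover in $L_2$. By symmetrization and Dudley's entropy integral, the expected largest gap is at most
$$\frac C{\sqrt n}\int_0^1\sqrt{W\log(B/\alpha^2)}\,d\alpha\le C\sqrt{\frac{W\log B}n}.$$
McDiarmid's inequality gives the second bound.

(b) Give the $M$ shattered inputs the label $+1$. The margin loss takes every pattern in $\{0,1\}^M$ on them. Under the uniform measure, two patterns in an $L_1$ ball of radius $1/8$ differ in at most $M/4$ places. By Hoeffding's inequality, such a ball contains at most $2^Me^{-M/8}$ patterns. Hence $e^{M/8}\le(8B)^{CW}$.

(c) Again use the label $+1$. First give mass $1/(2n)$ to each of $M-1$ inputs, and the remaining mass to the last one. Each light input is missed by the sample with probability at least $1/2$. So, with probability at least $1/3$, at least $(M-1)/4$ of them are missed. Choose $f$ with loss 0 on the observed inputs and loss 1 on the others.

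Next let $P$ be uniform, and let $N_j$ count the occurrences of input $j$. The largest gap is $Z=\frac1{2n}\sum_j|N_j-n/M|$. The second and fourth moments of the binomial distribution give $\mathbb E|N_j-n/M|\ge\sqrt{n/M}/C$. Thus $\mathbb EZ\ge\sqrt{M/n}/C$, while $\mathbb EZ^2\le M/(4n)$. The Paley–Zygmund inequality finishes the proof. ∎

## B Proof of Lemma 2.4

(a) On the strip $|\operatorname{Im}z|\le1$ we have $|\tanh'z|\le1/\cos^21<4$. Consider the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho=1+1/R$. Its semi-minor axis is at most $1/R$ and its semi-major axis is at most $5/4$. So $\tanh(rt)/r$ is holomorphic and bounded by 5 inside it. Bernstein's theorem on such ellipses gives a polynomial of degree at most $m$ whose error on $[-1,1]$ is at most
$$\frac{10\varrho^{-m}}{\varrho-1}=10R(1+1/R)^{-m}.$$
This is at most $\epsilon$ for some $m\le CR\log(R/\epsilon)$.

(b) The Taylor coefficients $t_j$ of tanh at $0$ vanish for even $j$. For odd $j$,
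$$|t_j|=2(2/\pi)^{j+1}\sum_{l\ge1\text{ odd}}l^{-j-1}.$$
Let $N=m+1$, which is odd. Then $|t_N|\ge2^{-N}$, and $|t_j|\le|t_N|$ for $j\ge N$. For $0\le z\le1/(4N)$,
$$\Big|\frac{\tanh^{(N)}(z)}{N!}-t_N\Big|\le|t_N|\big((1-z)^{-N-1}-1\big)\le\frac{|t_N|}2 .$$
With $y=r/(4N^2)$, the mean value theorem for differences gives $|\Delta_y^N\tanh(0)|\ge y^N2^{-N-1}$. The operator $\Delta_y^N$ annihilates polynomials of degree at most $m$, and the absolute values of its coefficients sum to $2^N$. Every such polynomial therefore has error at least $\frac12\big(r/(16N^2)\big)^N$ on $[-r,r]$. This exceeds $r(r/m)^{Cm}$. ∎
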